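# THE LEAST INFORMATIVE COMPLETE-DATA SPACES WITH A DECOUPLED M-STEP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An expectation-maximization (EM) algorithm converges faster when its complete-data space (CDS) carries less Fisher information, yet the CDS must be large enough to simplify the M-step. This paper asks how little information suffices for the complete-data likelihood to factor over the parameters. We treat log-likelihoods $n\ell$ in fixed dimension, where $\ell$ is smooth and has nonpositive mixed partial derivatives that link all the parameters, as in emission tomography and background-free transmission tomography. For any smooth positive weights, we find the least weighted trace of the complete-data information up to $o(1)$ as $n\to\infty$. It exceeds the data-processing bound by an explicit term that does not grow with $n$. No factoring CDS does asymptotically better on average over any open set, and we construct one that attains this value uniformly on any given compact box. For one transmission measurement through $p$ pixels, with constant weights and unrestricted parameters, we solve the minimax problem exactly at every dose: decoupling costs the information of $(p-1)/2$ additional counts. The construction also gives a transmission EM algorithm with closed-form steps.

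## INTRODUCTION

The speed of an EM algorithm [2] is governed by the information in its CDS. Fessler and Hero [1] admitted as a CDS any random vector from which the measurements can be simulated without knowing the parameters, and they ordered such spaces by a data-processing inequality. The bottom of this ordering is the measurement itself, which simplifies nothing. In imaging, the usual purpose of a CDS is to split the M-step into one problem per pixel. How small can a CDS be if it must still do this?

Earlier work has optimized the CDS within explicit families, for example by redistributing background counts [5] or by tuning a working parameter [6]. The data-processing bound is attained for linear Gaussian models by the nondeterministic spaces of [1], and for background-free emission tomography by the CDS of Shepp and Vardi [3]. The transmission CDS of Lange and Carson [4] misses it by an amount proportional to the dose. Later transmission algorithms [8, 10] therefore used convexity arguments [7, 9] in place of complete data. Meng [11] asked whether such surrogate algorithms are themselves EM algorithms. We instead optimize over all complete-data spaces with a factoring likelihood, a problem for which we know of no earlier bound beyond data processing.

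For the likelihoods specified in Assumption A below, Theorem 1 gives a stronger asymptotic lower bound, and Theorem 2 shows that it is sharp. It follows that the CDS of [4], and that of [5] when some background remains unassigned, can be improved throughout any compact box of positive images at high counts. Theorem 3 gives an exact solution for a single transmission measurement.

Several tools are borrowed. The lower bound uses a local prior, as in van Trees arguments [12], and approximation of a score by additive functions, as in [13]. The separable minorants in Theorem 2 are familiar from optimal transport and submodular optimization [14, 15]. Theorem 3 relies on a criterion for complete monotonicity of gamma ratios [16, 17].

## SEPARABLE COMPLETE-DATA SPACES

Let $\theta$ range over a product of open intervals $\Theta\subset\mathbb R^p$, where $p\ge2$. Let $L(\theta)$ be the log-likelihood of the observed $y$. Suppose that a CDS, admissible in the sense of [1], has density $\prod_j f_j(x;\theta_j)$. Then $e^{L}$ is the integral of this product against the parameter-free measure $f(y|x)\,dx$. The EM algorithm depends only on this representation, so we take it as our definition.

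**Definition 1.** *A* separable CDS *for $L$ is a representation*

$$e^{L(\theta)}=\int\prod_{j=1}^p f_j(x;\theta_j)\,\mu(dx),\tag{1}$$

*where $\mu$ is $\sigma$-finite, each $f_j\ge0$ is measurable, and $\sqrt{f_j}$ is continuously differentiable in $\theta_j$. Its conditional density is $f(x|y;\theta)=e^{-L(\theta)}\prod_jf_j(x;\theta_j)$.*

Given such representations for all $y$, drawing $Y$ and then $X$ produces an admissible CDS $(Y,X)$ with a factoring likelihood. The components of $X$ need not be independent. Adding a sum of one-variable functions to $L$ changes the factors but not the conditional density.

Let $H(\theta)$ be the Fisher information matrix of $f(x|y;\theta)$, and put $F=H-\nabla^2L$. Call the CDS *regular* if the usual interchanges of derivatives and integrals hold. Then
$$F=E\Big\{-\nabla^2\sum_j\log f_j(X;\theta_j)\,\Big|\,y;\theta\Big\}$$
is diagonal. At a nondegenerate interior maximizer, the root-convergence factor [1, 2] is

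$$\rho=1-\lambda_{\min}\big(F^{-1}(-\nabla^2L)\big).\tag{2}$$

We take $L=n\ell$, where $n$ measures exposure, and write $J=-\nabla^2\ell$.

**Assumption A.** *The function $\ell$ is $C^\infty$. At every $\theta$, $J_{jk}\ge0$ for $j\ne k$, and the graph with edges $\{j,k\}$ where $J_{jk}>0$ is connected.*

For emission and transmission tomography with nonnegative system vectors $a_i$, the respective log-likelihoods are

$$\ell=\sum_i\big[y_i\log(a_i'\theta+r_i)-a_i'\theta\big],\qquad \ell=-\sum_i\big[y_i\,a_i'\theta+b_ie^{-a_i'\theta}\big].$$

Both satisfy Assumption A on the positive orthant if the rays link all the pixels. In the emission case, only rays with $y_i>0$ count.

For a smooth field of weights $v:\Theta\to(0,\infty)^p$, define

$$D_v=\operatorname{diag}\big([Jv]_j/v_j\big),\qquad K=D_v-J.$$

The matrix $D_v$ is the curvature of surrogates of De Pierro's type [7, 8]. Since
$$u'Ku=\sum_{j<k}J_{jk}v_jv_k\,(u_j/v_j-u_k/v_k)^2,$$
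$K$ is nonnegative definite, with null space spanned by $v$. The following standard fact shows that the matrices $D_v$ are exactly the minimal diagonal matrices permitted by the data-processing bound $F/n\ge J$.

**Lemma 1:** *Every diagonal $D\ge J$ equals $D_v+\lambda I$ for some $v>0$, where $\lambda=\lambda_{\min}(D-J)$. If $D$ is smooth in $\theta$, then $v$ can be chosen smooth. If $D$ is diagonal and $J\le D\le D_v$, then $D=D_v$.*

Proof: By the Perron–Frobenius theorem, the least eigenvalue of $D-J$ is simple and has a positive unit eigenvector $v$. This proves the first two claims. For the last, $0\le v'(D_v-D)v\le v'Kv=0$. □

We therefore fix $v$ and minimize the *excess information*

$$\Delta(\theta)\triangleq v'Hv.$$

For a regular CDS, $\Delta=\sum_jv_j^2F_{jj}-n\,v'Jv$, so this is the same as minimizing a weighted trace of $F$. The answer involves

$$S\triangleq\partial_vK+V'K+KV,\qquad \kappa(\theta)\triangleq\tfrac12\operatorname{tr}\{(K^+S)^2\},\tag{3}$$

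where $\partial_v=\sum_jv_j\partial_j$, $V_{jk}=\partial_kv_j$, and $K^+$ is the pseudoinverse. The matrix $S$ is the rate at which the flow of $v$ distorts the quadratic form $K$. Note that $Sv=\partial_v(Kv)=0$.

## INFORMATION LOWER BOUND

**Theorem 1:** *Under Assumption A, let $\Delta_n$ be the excess information of any separable CDS for $n\ell$. Then for every open set $U\subset\Theta$,*

$$\liminf_{n\to\infty}\int_U\Delta_n\,d\theta\ \ge\ \int_U\kappa\,d\theta.$$

The idea is that bounded excess and separability together force a local posterior to become Gaussian. Under that posterior, the score has a quadratic part which no choice of the factors can cancel.

Proof: Fix $\theta_0$ and $\delta>0$, and choose $r>0$ with $\theta_0+[-r,r]^p\subset\Theta$. In Steps 1–5, the symbols $v,J,K,V,S$ denote values at $\theta_0$. Put $\Sigma=(K+\delta I)^{-1}$ and

$$\kappa_\delta(\theta_0)=\min\big\{\tfrac12\operatorname{tr}\{(\Sigma T)^2\}:\ T=T',\ T_{jk}=S_{jk}\text{ for }j\ne k\big\}.$$

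Write $\theta=\theta_0+u/\sqrt n$. Let $\phi_n$ be the $N(0,\delta^{-1}I)$ density conditioned on $[-r\sqrt n,r\sqrt n]^p$. We first prove that

$$\liminf_n\int\Delta_n(\theta_0+u/\sqrt n)\,\phi_n(u)\,du\ \ge\ \kappa_\delta(\theta_0).\tag{4}$$

Suppose the integrals are at most $C<\infty$ along a subsequence. We must show $C\ge\kappa_\delta$, and we may pass to further subsequences freely.

*Step 1: Choosing one value of the complete data.* Draw $u$ from $\phi_n$ and $x$ from $f(x|y;\theta)$. Let $\psi_x^2$ be the posterior density of $u$, with $\psi_x\ge0$. Put $v_n(u)=v(\theta_0+u/\sqrt n)$ and

$$e_x=2\sqrt n\,\big(v_n'\nabla\psi_x+\tfrac\delta2(v_n'u)\psi_x\big).\tag{5}$$

Since $\Delta_n=4\int(\partial_v\sqrt{f(x|y;\theta)})^2d\mu$, the mean over $x$ of $\|e_x\|_2^2$ is the integral in (4). The mean of $\int|u|^2\psi_x^2$ is at most $p/\delta$. For fixed $\eta>0$, we can therefore choose $x_n$ whose functions $\psi_n,e_n$ satisfy

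$$\|e_n\|_2^2+\eta\int|u|^2\psi_n^2\ \le\ C+\eta p/\delta.\tag{6}$$

By (1), $e^{\lambda_n/2}\psi_n$ is a product of one-variable functions, where
$$\lambda_n(u)=n\big[\ell(\theta_0+u/\sqrt n)-\ell(\theta_0)\big]-\sqrt n\,u'\nabla\ell(\theta_0).$$
Moreover, $\lambda_n\to-u'Ju/2$ locally uniformly, together with its derivatives.

*Step 2: Compactness.* Let $\zeta$ be a smooth, compactly supported product function that equals one on a large cube. Put $\Phi_n=\zeta e^{\lambda_n/2}\psi_n$. By (5) and (6), $\|v_n'\nabla\Phi_n\|_2$ is bounded, and $\|\Phi_n\|_2$ is bounded above and away from zero.

For a compactly supported product, $\int\partial_j\Phi_n\,\partial_k\Phi_n=0$ when $j\ne k$. Hence
$$\|v_n'\nabla\Phi_n\|_2\ \ge\ \Big(\min_jv_j-\sup_{\operatorname{supp}\zeta}|v_n-v|\Big)\|\nabla\Phi_n\|_2,$$
so $\|\nabla\Phi_n\|_2$ is bounded. Scale the factors of $\Phi_n$ to have equal $L^2$ norms. Each factor and its derivative are then bounded in $L^2(\mathbb R)$, so the factors are precompact in the uniform norm.

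A diagonal argument over cubes gives $\psi_n\to\psi$ locally uniformly and $\nabla\psi_n\to\nabla\psi$ weakly in $L^2_{\rm loc}$. The function $e^{-u'Ju/4}\psi$ is a product of continuous functions. The moment bound in (6) gives $\int\psi^2=1$.

*Step 3: The limit is Gaussian.* Dividing (5) by $\sqrt n$ and passing to the limit gives $v'\nabla\psi=-\frac\delta2(v'u)\psi$. Since $Kv=0$, the function
$$G(u)=\psi(u)\exp\{u'(K+\delta I)u/4\}$$
is invariant under translation along $v$. It is also a product, because $J+K$ is diagonal.

The function $G$ is positive at some point, hence on a line in direction $v$. Every coordinate takes all real values on that line, so no factor of $G$ vanishes. Write $\log G=\sum_jg_j(u_j)$. The identity
$$\sum_j\big[g_j(u_j+tv_j)-g_j(u_j)\big]=0$$
shows that each bracket is independent of $u_j$. Each continuous function $g_j$ is therefore affine. Thus $\psi^2$ is an $N(m,\Sigma)$ density for some $m$.

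*Step 4: The limiting score.* Since $\psi>0$, the functions $\epsilon_n=e_n/\psi_n$ are eventually defined and bounded in $L^2$ on each compact set. Take a weak $L^2_{\rm loc}$ limit $\epsilon$. By (6),
$$\int\epsilon^2\psi^2\le C+\eta p/\delta.$$
Put $l_n=\log\psi_n^2+\delta|u|^2/2$, which is a sum of one-variable functions minus $\lambda_n$. Then
$$\epsilon_n=\sqrt n\,v'\nabla l_n+\sqrt n\,(v_n-v)'\nabla l_n.$$
For $j\ne k$, the distributional derivative $\partial_j\partial_k$ of the first term is $-\sqrt n\,v'\nabla\partial_j\partial_k\lambda_n$, which tends to $-[\partial_vK]_{jk}$. In the second term, $\sqrt n(v_n-v)\to Vu$ locally uniformly, and $\nabla l_n\to-Ku+\Sigma^{-1}m$ weakly. Consequently
$$\partial_j\partial_k\epsilon=-S_{jk},\qquad j\ne k.$$

Test this identity against cutoffs of $\psi^2$, and let the cutoffs tend to one. It follows that $T=-\int\epsilon\,\nabla^2(\psi^2)$ agrees with $S$ off the diagonal. The polynomial $R(u)=\operatorname{tr}(\Sigma T)-(u-m)'T(u-m)$ satisfies
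$$\int\epsilon R\,\psi^2=\operatorname{tr}\{(\Sigma T)^2\},\qquad \int R^2\psi^2=2\operatorname{tr}\{(\Sigma T)^2\}.$$
By the Cauchy–Schwarz inequality, $\int\epsilon^2\psi^2\ge\kappa_\delta$. Letting $\eta\to0$ proves (4).

*Step 5: Widening the prior.* In an orthonormal eigenbasis of $K$ with eigenvalues $k_a$,
$$\operatorname{tr}\{(\Sigma T)^2\}=\sum_{a,b}\frac{T_{ab}^2}{(k_a+\delta)(k_b+\delta)}.$$
Taking $T=S$ and using $Sv=0$ gives $\kappa_\delta\le\kappa$. The minimizers $T_\delta$ must therefore satisfy $T_\delta v\to0$ as $\delta\to0$. In the original coordinates, $T_\delta-S$ is diagonal and $v>0$, so $T_\delta\to S$. Hence $\kappa_\delta$ increases to $\kappa$.

*Step 6: Averaging.* Let $U_r=\{\theta_0:\theta_0+[-r,r]^p\subset U\}$. Integrating the integral in (4) over $\theta_0\in U_r$ gives at most $\int_U\Delta_n$. Fatou's lemma yields $\liminf_n\int_U\Delta_n\ge\int_{U_r}\kappa_\delta$. Let $\delta\to0$ and then $r\to0$. □

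## ATTAINING THE BOUND

**Theorem 2:** *Under Assumption A, let $B\subset\Theta$ be a compact box. For all large $n$ there is a regular separable CDS for $n\ell$, defined on an open box containing $B$, such that uniformly on $B$*

$$F=nD_v+O(1),\qquad \Delta=\kappa+O(1/n).$$

The main hidden variable is a noisy label for the flow line of $v$ through $\theta$. A second, nearly uninformative variable makes the factorization exact.

Proof: Choose a compact box $B'\subset\Theta$ with $B$ in its interior. Compose $\ell$ with increasing diffeomorphisms from $\mathbb R$ onto the sides of $\Theta$, equal to the identity near the sides of $B'$. This preserves Assumption A, so we may take $\Theta=\mathbb R^p$. We may also modify $v$ away from $B'$ so that it is a positive constant vector outside a compact set.

*Step 1: Separable minorants.* For $x\in\mathbb R^{p-1}$, let $\Gamma_x(\tau)$ be the flow line of $v$ through $(0,x)$. Each of its coordinates increases from $-\infty$ to $\infty$. Let $\xi(\theta)$ be the label of the line through $\theta$, and let $P_j(x,t)$ be the point of $\Gamma_x$ with $j$th coordinate $t$. These maps are smooth. Define

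$$q_j(x,t)=\frac{\ell(0,x)}p+\int_{(0,x)_j}^t(\partial_j\ell)(P_j(x,s))\,ds,\qquad d(x,\theta)=\ell(\theta)-\sum_jq_j(x,\theta_j).$$

On $\Gamma_x$ we have $\nabla_\theta d=0$ and $d=0$. There $\nabla^2_\theta d$ annihilates $v$ and has off-diagonal entries $-J_{jk}$, so it equals $K$.

We claim that $d>0$ off $\Gamma_x$. Given such a $\theta$, follow the path $\theta(\tau)=\min(\theta,\Gamma_x(\tau))$, with the minimum taken coordinatewise. It starts along $\Gamma_x$ and ends at $\theta$. If coordinate $j$ is still moving, it agrees with that of $\Gamma_x(\tau)$, and the other coordinates are no larger than those of $\Gamma_x(\tau)$. Since the mixed partials of $d$ are nonpositive,
$$\partial_jd(x,\theta(\tau))\ge\partial_jd(x,\Gamma_x(\tau))=0.$$
Thus $d$ is nondecreasing along the path. The path leaves $\Gamma_x$ with a velocity obtained from $v$ by zeroing some but not all entries. This vector is outside the null space of $K$, so $d$ immediately becomes positive. This proves the claim.

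Taylor's formula now gives
$$d(\xi(\theta)+e,\theta)=e'R(e,\theta)e$$
with $R$ smooth and symmetric. Put $M=2R(0,\theta)\ge0$, and let $N$ be the Jacobian of $\xi$. Then $K=N'MN$, and comparing ranks shows that $M$ is positive definite. Differentiating $Nv=0$ gives $\partial_vN+NV=0$. Hence $S=N'(\partial_vM)N$, and

$$\kappa=\tfrac12\operatorname{tr}\{(M^{-1}\partial_vM)^2\}.\tag{7}$$

*Step 2: The noisy label.* Let $\chi\ge0$ be smooth, compactly supported, and equal to one near $\xi(B')$. Define

$$k_n(x;\theta)=\Big(\frac n{2\pi}\Big)^{(p-1)/2}\chi(x)\,\big[\det M(P_1(x,\theta_1))\big]^{1/2}e^{-nd(x,\theta)},\qquad Z_n(\theta)=\int k_n\,dx.$$

The function $e^{n\ell}k_n$ factors over the $\theta_j$.

Substitute $x=\xi(\theta)+hw$, where $h=n^{-1/2}$. Then $k_n\,dx=\omega(w;h,\theta)\,dw$, with exponent $-w'R(hw,\theta)w$. The function $\omega$ extends smoothly to $|h|\le1$ and is unchanged by $(w,h)\mapsto(-w,-h)$. At $h=0$ it is the $N(0,M^{-1})$ density.

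By Step 1 and compactness, $d\ge c|x-\xi(\theta)|^2$ on $\operatorname{supp}\chi\times B'$ for some $c>0$. Every derivative of $\omega$ in $(h,\theta)$ is therefore bounded by a polynomial in $|w|$ times $e^{-c|w|^2}$. It follows that $Z_n$ is smooth and even in $h$. Thus $Z_n-1$ and each of its $\theta$-derivatives are $O(1/n)$ on $B'$.

Let $s=\nabla_\theta\log(k_n/Z_n)$, differentiated at fixed $x$ and then evaluated at $x=\xi+hw$. Differentiate $d=(x-\xi)'R(x-\xi,\theta)(x-\xi)$ and use $Nv=0$. This shows that $hs$ and $v's$ extend smoothly to $h=0$, with derivatives polynomially bounded on the support of $\omega$. Under $(w,h)\mapsto(-w,-h)$, the first is odd and the second is even. Their values at $h=0$ are
$$N'Mw\qquad\text{and}\qquad\tfrac12\operatorname{tr}(M^{-1}\partial_vM)-\tfrac12w'(\partial_vM)w.$$
Their second moments are therefore smooth and even in $h$. At $h=0$ these moments equal $K$ and, by (7), $\kappa$. So the information matrix $H^{(1)}$ of $k_n/Z_n$ satisfies

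$$H^{(1)}=nK+O(1),\qquad v'H^{(1)}v=\kappa+O(1/n).\tag{8}$$

*Step 3: Removing the normalizer.* Multiply $1/Z_n-1$ by a fixed cutoff supported inside $B'$ and equal to one near $B$. Extend it periodically and expand it in a real Fourier series. Near $B$ this gives

$$\frac1{Z_n}=1+\sum_mt_m\prod_j\varphi_{mj}(\theta_j),\qquad \sum_mt_m\Big(1+\sum_j\|\dot\varphi_{mj}\|_\infty^2\Big)=O(1/n).$$

Here $t_m\ge0$, the $\varphi_{mj}$ are sinusoids or constants bounded by $1/2$, and the dot denotes a derivative. Now use the identity

$$1+\prod_j\varphi_j=2^{1-p}\sum_{\sigma\in\{\pm1\}^p,\ \prod_j\sigma_j=1}\ \prod_j(1+\sigma_j\varphi_j).$$

It expresses $1/Z_n$ as a sum $\sum_\alpha T_\alpha(\theta)$ of products, namely the constant $1-\sum_mt_m$ and the terms $2^{1-p}t_m\prod_j(1+\sigma_j\varphi_{mj})$. All are nonnegative for large $n$.

Draw $\alpha$ with probability $Z_nT_\alpha$, independently of $x$. The constant term has score $O(1/n)$. A term with index $m$ has probability $O(t_m)$ and score $O(1+\sum_j\|\dot\varphi_{mj}\|_\infty)$. So $\alpha$ adds only $O(1/n)$ to the information in (8).

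The pair $(x,\alpha)$ has density $k_nT_\alpha$, and $e^{n\ell}k_nT_\alpha$ factors as (1) requires. Regularity follows from the compact support in $x$ and the rapid decay of the Fourier coefficients. □

This is an existence result. Its constants depend on $\ell$, $v$ and $B$, and its E-step involves a $(p-1)$-dimensional integral.

## CONVERGENCE RATES IN TOMOGRAPHY

Theorem 2 is a converse to the data-processing inequality: to leading order, every minimal diagonal information field comes from an exact CDS.

**Corollary 1:** *Under Assumption A, let $\theta^*$ be a maximizer interior to a compact box $B\subset\Theta$, with $J(\theta^*)$ positive definite.*

*(i) As $n\to\infty$, the infimum of $\rho$ over regular separable complete-data spaces on $B$ tends to $1-\sup_D\lambda_{\min}(D^{-1}J(\theta^*))$, where $D\ge J(\theta^*)$ is diagonal.*

*(ii) Suppose regular separable spaces for $n\ell$ have conditional information $nH_1$, where $H_1$ is smooth and positive definite on $\Theta$. Then for large $n$ another separable CDS has strictly smaller conditional information at every point of $B$, and strictly smaller $\rho$.*

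Proof: For (i), the matrix $F/n$ is diagonal and dominates $J$, which gives the lower bound by (2). Lemma 1 and Theorem 2 give the upper bound. For (ii), Lemma 1 gives $H_1+J=D_v+\lambda I$, with $v$ smooth and $\lambda$ bounded away from zero on $B$. Apply Theorem 2 and (2). □

Part (ii) applies to the emission CDS of [5], which uses independent Poisson counts with means $na_{ij}(\theta_j+m_j)$ and residual backgrounds $n(r_i-a_i'm)\ge0$. There $u'H_1u$ is a sum over rays of $y_i$ times a variance. The variable in question equals $u_j/(\theta_j+m_j)$ for a count assigned to pixel $j$, and zero for a background count. If one ray with $y_i>0$ and $a_i\ne0$ has positive residual background, connectedness makes $H_1$ positive definite.

It also applies to the transmission CDS of [4], which records the pixel in which each photon is absorbed. Consider one ray, number its pixels in order of traversal, and put $l_j=\sum_{k\le j}a_k\theta_k$, with total attenuation $l$. The binomial absorption likelihoods give
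$$F_{jj}=\frac{a_j^2\,b}{e^{l_j}-e^{l_{j-1}}},\qquad be^{-l}\,a'F^{-1}a=1-e^{-l}<1.$$
Thus $F-be^{-l}aa'$ is positive definite on the pixels of that ray. Summing over rays shows that $H_1$ is positive definite.

Formula (3) also explains the known cases of zero excess. For a linear Gaussian model and constant $v$, the matrix $K$ is constant, so $\kappa=0$. For background-free emission and $v=\theta$, the matrix $K$ is homogeneous of degree $-2$, so again $\kappa=0$.

Transmission behaves differently. Write $K=\sum_iK_i$ as a sum over rays. For constant $v$, we have $S=-\sum_i\gamma_iK_i$ with $\gamma_i=a_i'v$. Omitting rays with $a_i=0$, we obtain

$$\frac{p-1}2\min_i\gamma_i^2\ \le\ \kappa\ \le\ \frac{p-1}2\max_i\gamma_i^2.\tag{9}$$

Hence, at any dose, no separable CDS has zero excess on an open set for these weights. Otherwise, $n$ independent copies of it would contradict Theorem 1.

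## POISSON NON-ASYMPTOTICS

Can the bound be reached without letting the dose grow? For a single ray it can. The construction rests on the following representation of the weighted geometric mean.

**Lemma 2:** *Let $\beta_j>0$, $\sum_j\beta_j=1$, and $c_j=(1-\beta_j)/2$. There is a positive measure $\mu$ on $(0,\infty)^p$ such that for all $z_1,\dots,z_p>0$,*

$$\exp\Big(-\prod_jz_j^{\beta_j}\Big)=\int\prod_jz_j^{c_j}e^{-z_jx_j}\,\mu(dx).\tag{10}$$

Proof: Put
$$W(s)=\Gamma(s)\prod_j\frac{\beta_j^{\beta_js}}{\Gamma(\beta_js+c_j)}.$$
By [17, Theorem 3.2], which extends [16], a ratio of this form with $\sum_j\beta_j=1$ and $c_j\ge0$ is completely monotone on $s>0$ provided that
$$\frac1{1-e^{-t}}-\sum_j\frac{e^{-c_jt/\beta_j}}{1-e^{-t/\beta_j}}\ge0\qquad\text{for all }t>0.$$
For our $c_j$, the left side is
$$\frac{e^{t/2}}2\Big[\frac1{\sinh(t/2)}-\sum_j\frac1{\sinh(t/(2\beta_j))}\Big].$$
It is nonnegative because $\sinh(t/(2\beta_j))\ge\sinh(t/2)/\beta_j$. A similar shift by one half appears in [17, Theorem 3.13].

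Bernstein's theorem gives $W(s)=\int_{(0,1]}r^s\nu(dr)$ with $\nu\ge0$. Hence

$$\Gamma(s)=\iint\Big(r\prod_j(w_j/\beta_j)^{\beta_j}\Big)^s\prod_j\Big(w_j^{c_j}e^{-w_j}\frac{dw_j}{w_j}\Big)\,\nu(dr).$$

Write $w=zx$, where $z>0$ and $r\prod_j(x_j/\beta_j)^{\beta_j}=1$. In logarithmic coordinates this surface is a hyperplane. Thus $\prod_jdw_j/w_j=(dz/z)\,\sigma_r(dx)$, where $\sigma_r$ is a multiple of Lebesgue measure on that hyperplane. Put $\sigma=\int\sigma_r\,\nu(dr)$ and
$$I(z_1,\dots,z_p)=\int\prod_j(z_jx_j)^{c_j}e^{-z_jx_j}\,\sigma(dx).$$
Then $\Gamma(s)=\int_0^\infty z^{s-1}I(z,\dots,z)\,dz$. Uniqueness of Mellin transforms gives $I(z,\dots,z)=e^{-z}$ almost everywhere. Equality holds everywhere because $z^{-(p-1)/2}I(z,\dots,z)$ is monotone.

Finally, if $z=\prod_jz_j^{\beta_j}$, then the map $x_j\mapsto(z_j/z)x_j$ preserves each $\sigma_r$. So $I(z_1,\dots,z_p)=e^{-z}$. Take $\mu(dx)=\prod_jx_j^{c_j}\,\sigma(dx)$. □

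**Theorem 3:** *Let $Y$ be Poisson with mean $z=be^{-a'\theta}$, where $\theta\in\mathbb R^p$ and all $a_j>0$. Fix a constant vector $v>0$, and put $\gamma=a'v$. For every $b>0$ and every observed $y$,*

$$\min_{\text{separable CDS}}\ \sup_{\theta\in\mathbb R^p}\Delta(\theta)=\gamma^2\,\frac{p-1}2.$$

*The minimum is attained by a regular CDS for which, at every $\theta$,*
$$\sum_jv_j^2F_{jj}=\gamma^2\Big(z+\frac{p-1}2\Big).$$

The measurement itself has information $\gamma^2z$ in direction $v$. In this sense decoupling costs $(p-1)/2$ counts.

Proof: Take $\beta_j=a_jv_j/\gamma$ and $z_j=be^{-\gamma\theta_j/v_j}$, so that $\prod_jz_j^{\beta_j}=z$. By (10),
$$\frac{z^ye^{-z}}{y!}=\frac1{y!}\int\prod_jz_j^{\beta_jy+c_j}e^{-z_jx_j}\,\mu(dx).$$
This is a separable CDS. It is regular because the conditional law is an exponential family. Differentiating (10) with respect to $z_j$ gives

$$E\{z_jX_j\mid y;\theta\}=\beta_jz+c_j.\tag{11}$$

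Hence $F_{jj}=(\gamma/v_j)^2(\beta_jz+c_j)$. Since $\sum_jc_j=(p-1)/2$, the excess is $\gamma^2(p-1)/2$ at every $\theta$.

Conversely, take any separable CDS and replace $\theta$ by $\theta-(\log n)v/\gamma$. Up to an affine term, which the factors absorb, the log-likelihood becomes $n\ell$ with $\ell=-be^{-a'\theta}$. The excess is only translated. By (9), $\kappa=\gamma^2(p-1)/2$, so Theorem 1 bounds the supremum of the original excess from below by this value. □

For a complete scan, one can apply this construction to each ray. If ray $i$ meets $p_i$ pixels, the total excess is $\sum_i\gamma_i^2(p_i-1)/2$ at every dose. The E-step is (11), and the M-step consists of $p$ scalar concave problems. Treating the rays separately need not be optimal for the whole scan, as (9) shows.

The M-step also becomes explicit if all rays use one value $\gamma\ge\max_i\gamma_i$, at the price of further information on rays with $\gamma_i<\gamma$. Put $\beta_{ij}=a_{ij}v_j/\gamma$ and $c_{ij}=(1-\beta_{ij})/2$. In (10), assign any remaining weight $1-\sum_j\beta_{ij}$ to an extra variable fixed at $z_0=b_i$.

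Let $\bar\theta$ be the current estimate, and put $\bar y_i=b_ie^{-a_i'\bar\theta}$. Up to a constant, (11) gives

$$Q(\theta;\bar\theta)=-\sum_j\ \sum_{i:\,a_{ij}>0}\Big[(\beta_{ij}y_i+c_{ij})\frac{\gamma\theta_j}{v_j}+(\beta_{ij}\bar y_i+c_{ij})\,e^{-\gamma(\theta_j-\bar\theta_j)/v_j}\Big].$$

The exact EM iteration is therefore

$$\theta_j^{\rm new}=\bar\theta_j+\frac{v_j}\gamma\log\frac{\sum_{i:\,a_{ij}>0}(\beta_{ij}\bar y_i+c_{ij})}{\sum_{i:\,a_{ij}>0}(\beta_{ij}y_i+c_{ij})},\tag{12}$$

truncated at zero if nonnegativity is imposed. The measure $\mu$ never has to be computed. Deleting the $c_{ij}$ from (12) gives the iterative scaling update of [9, 10], so adding at most half a count for each ray and pixel turns that update into an EM algorithm.

Theorem 3 also applies when a group of $g$ pixels on a ray is updated with the others held fixed, as in the space-alternating method of [1]. The cost of decoupling is then $(g-1)/2$ counts: it vanishes for single-pixel updates and rises by half a count for each further pixel updated in parallel.

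## REFERENCES

[1] J. A. Fessler and A. O. Hero. Complete-data spaces and generalized EM algorithms. In *Proc. IEEE International Conference on Acoustics, Speech, and Signal Processing*, 1993.

[2] A. P. Dempster, N. M. Laird, and D. B. Rubin. Maximum likelihood from incomplete data via the EM algorithm. *Journal of the Royal Statistical Society Series B*, 39(1):1–38, 1977.

[3] L. A. Shepp and Y. Vardi. Maximum likelihood reconstruction for emission tomography. *IEEE Transactions on Medical Imaging*, 1(2):113–122, 1982.

[4] K. Lange and R. Carson. EM reconstruction algorithms for emission and transmission tomography. *Journal of Computer Assisted Tomography*, 8(2):306–316, 1984.

[5] J. A. Fessler and A. O. Hero. Penalized maximum-likelihood image reconstruction using space-alternating generalized EM algorithms. *IEEE Transactions on Image Processing*, 4(10):1417–1429, 1995.

[6] X.-L. Meng and D. van Dyk. The EM algorithm—an old folk-song sung to a fast new tune. *Journal of the Royal Statistical Society Series B*, 59(3):511–567, 1997.

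[7] A. R. De Pierro. On the relation between the ISRA and the EM algorithm for positron emission tomography. *IEEE Transactions on Medical Imaging*, 12(2):328–333, 1993.

[8] K. Lange and J. A. Fessler. Globally convergent algorithms for maximum a posteriori transmission tomography. *IEEE Transactions on Image Processing*, 4(10):1430–1438, 1995.

[9] J. N. Darroch and D. Ratcliff. Generalized iterative scaling for log-linear models. *Annals of Mathematical Statistics*, 43(5):1470–1480, 1972.

[10] J. A. O'Sullivan and J. Benac. Alternating minimization algorithms for transmission tomography. *IEEE Transactions on Medical Imaging*, 26(3):283–297, 2007.

[11] X.-L. Meng. Discussion of "Optimization transfer using surrogate objective functions." *Journal of Computational and Graphical Statistics*, 9(1):35–43, 2000.

[12] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79, 1995.

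[13] O. Johnson and A. Barron. Fisher information inequalities and the central limit theorem. *Probability Theory and Related Fields*, 129:391–409, 2004.

[14] G. Carlier. On a class of multidimensional optimal transportation problems. *Journal of Convex Analysis*, 10(2):517–529, 2003.

[15] F. Bach. Submodular functions: from discrete to continuous domains. *Mathematical Programming*, 175:419–459, 2019.

[16] D. B. Karp and E. G. Prilepkina. Completely monotonic gamma ratio and infinitely divisible H-function of Fox. arXiv:1501.05388, 2015.

[17] C. Berg, A. Çetinkaya, and D. Karp. Completely monotonic ratios of basic and ordinary gamma functions. arXiv:2004.14075, 2020.
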